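# LAGRANGE MULTIPLIERS AND HIDDEN CONVEXITY

Claude

*Autonomous unpublished manuscript*

### How Many Variables a Convex Reformulation Needs

## 1. Introduction

This paper takes up a question left behind by Slater [1].¹ Consider the problem of minimizing $g(x)$ subject to $f_i(x)\ge b_i$, $i=1,\dots,k$, and call the infimum $V(b)$. Multipliers at $b$ are numbers $u_i\ge0$ such that

$$g(x)\ \ge\ V(b)+\sum u_i\,(f_i(x)-b_i)\qquad\text{for all }x. \tag{1}$$

Kuhn and Tucker [1] obtained them, under a regularity condition, for differentiable convex $g$ and concave $f_i$ on an orthant. Slater asked only for continuity, and put in the place of convexity a relation among the functions:

(S) If a non-negative combination of $g,-f_1,\dots,-f_k$ has the same value at two points, it does not exceed that value on the segment between them.

Under (S), multipliers exist whenever $V(b)$ is finite and the constraints can be met strictly.

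Slater's three non-convex examples all become convex when the constraint function is taken as the variable. Much later work has likewise explained duality by a convex program hidden behind the given one; see Craven [1], Ben-Tal and Teboulle [1], and the survey of Xia [1]. Two questions arise.

First, is a program satisfying (S) only a convex program in disguise?

Second, leaving (S) aside, does the existence of multipliers at every strictly feasible $b$ point to such a disguise?

There is a trivial affirmative answer. If $V$ is convex and never $-\infty$, then "minimize $V(z)$ subject to $z\ge b$" is a convex program with the value function $V$. But it has one variable for each constraint, and writing it down amounts to solving the problem for every $b$. What matters is whether a program in few variables has a convex form in few variables.

We show that it need not, and that in the worst case the trivial form is nearly the smallest.

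* For every $k$ there is a program in **two** variables with $k$ constraints, satisfying (S), such that every convex program with the same value function has at least $k/2$ variables (theorem 1).
* For every $n\ge2$ and $k$ there is a polynomial program on a ball in $R^n$, with multipliers at every strictly feasible $b$, such that even a quasi-convex program with the same value function needs $\lfloor(1-1/n)(k+1)\rfloor$ variables (theorem 2). These programs are not required to satisfy (S).

Both bounds persist when a sufficiently small error, depending on the example, is allowed. They concern reformulations valid for all right hand sides at once, and they are not statements about computing time.

The closest positive results are the following. Boumal, Criscitiello and Rebjock [1] show that a single smooth Polyak–Łojasiewicz function with one minimizer becomes a convex quadratic in suitable coordinates. Chandrasekaran, Duff, Rodriguez and Shu [1] obtain exact convex reformulations, in the space of function values, from a continuous choice of optimizers of the Lagrangian.

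On the negative side, Ramaswamy and Agarwal [1] and Finocchiaro, Frongillo and Waggoner [1] bound the dimension of convex surrogates, a more liberal kind of reformulation which is not treated here. Their method counts the linear equations satisfied by the weights leading to one minimizer, so it gives at most $n$ for the programs of theorem 2. Tancer [1] found 2-collapsible complexes which can be represented by convex sets only in arbitrarily high dimension; multipliers play no part there. We know of no earlier bound growing with $k$ for smooth programs with multipliers in a fixed number of variables.

Two counting devices are borrowed. Transcendence degree was applied to extended formulations by Fiorini, Rothvoß and Tiwary [1]. Sign patterns were applied to dimension bounds by Alon, Frankl and Rödl [1], and comparing them with independent perturbations of a grid is familiar from the enumeration of pseudolines (Matoušek [1], section 6.2).

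Section 2 answers the first question and section 3 the second. Section 4 applies the method to distances in the hyperbolic plane, and to the differentiability assumed by Kuhn and Tucker.

---
¹ Works are cited by author and number, and are listed after section 4.

## 2. The Main Theorem

A *program* with $k$ constraints is a map $F=(F_0,\dots,F_k)$ from a set $X$ to $R^{k+1}$, where $F_0=g$ and $F_i=-f_i$. Inequalities between vectors are coordinatewise, and a number added to a vector is added to each coordinate. A *weight* is a vector $v\ge0$ with $\sum v_i=1$. The *attainable set* of $F$ is

$$U(F)=\{c:\ F(x)\le c\text{ for some }x\in X\}.$$

If $U(F)$ is convex and $g$ is bounded below, then $V$ is convex and non-decreasing. At a strictly feasible $b$ it has a subgradient $u\ge 0$, and this gives (1).

A *convex program in $D$ variables* is a program $G$ whose domain is a convex subset of $R^D$ and whose components are convex. *Quasi-convex* programs are defined in the same way. Neither continuity nor closedness is assumed.

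<u>Definition</u>: Programs $F$ and $G$ are *$\varepsilon$-equivalent* if for each $x$ there is a $z$ with $G(z)\le F(x)+\varepsilon$, and for each $z$ there is an $x$ with $F(x)\le G(z)+\varepsilon$.

Programs with the same value function are $\varepsilon$-equivalent for every $\varepsilon>0$, as one sees by taking for $b$ the constraint values at the given point.

<u>Theorem 1</u>. Let $k\ge1$.

<u>Assertion</u>: There are an $\varepsilon>0$ and a program $F$ with $k$ constraints, consisting of bounded rational functions on the quadrant $x_1,x_2\ge0$, with these properties:

1° Every segment in the quadrant has a continuous one-to-one parametrization in which all the $F_i$ are convex.

2° No convex program in fewer than $k/2$ variables is $\varepsilon$-equivalent to $F$.

We comment on the two properties before turning to the lemmas.

Property 1° implies (S), since a convex function with equal values at the ends of an interval is no larger inside. It also implies that $U(F)$ is convex. So $k$ variables suffice for a convex form of $F$, and 2° is best possible up to the factor 2.

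Property 2° assumes no map between the domains of the two programs. It therefore applies to changes of variable, to many-to-one substitutions in either direction, and to relaxations which are exact for all $b$. Side constraints not involving $b$, semidefinite ones included, may be put into the domain of the convex program at no cost.

The idea of the proof is as follows. Where a positive combination of convex functions is least, each of them is affine. We arrange for this to happen along many lines through a grid, and use the freedom in 1° to give each line its own irregular scale. A convex program in few variables has too few parameters to reproduce all these scales.

<u>Definition</u>: A *flat* of $F$ is a pair $(S,i)$, where $S$ is a finite set of points which all minimize $v\cdot F$ over $X$ for one weight $v$ with $v_i>0$.

<u>Lemma 1</u>: Let $(S,i)$ be a flat of $F$ with weight $v$. Let $G$ be a convex program in $D$ variables, $\varepsilon$-equivalent to $F$, and let $G(z_p)\le F(p)+\varepsilon$ for $p\in S$.

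<u>Assertion</u>: There is an affine function $\ell$ on $R^D$ with $|\ell(z_p)-F_i(p)|\le\varepsilon/v_i$ for all $p\in S$.

<u>Proof</u>: Let $\mu=\min v\cdot F$. Then $v\cdot G\ge\mu-\varepsilon$ everywhere. For a probability vector $a$ on $S$ put $z_a=\sum a_pz_p$. By convexity the vector

$$e=\sum a_pF(p)+\varepsilon-G(z_a)$$

is non-negative, and $v\cdot e\le2\varepsilon$. Hence $0\le e_i\le2\varepsilon/v_i$, and therefore

$$z_a=z_{a'}\quad\text{implies}\quad\Big|\sum(a_p-a'_p)F_i(p)\Big|\le2\varepsilon/v_i. \tag{2}$$

Let $E\subset R^S$ be the subspace of vectors $(\ell(z_p))_p$ with $\ell$ affine. By duality, the distance from $(F_i(p))_p$ to $E$ in the maximum norm is the largest value of $\sum y_pF_i(p)$ over $y\perp E$ with $\sum|y_p|\le1$. Any such $y$ of norm one has the form $(a-a')/2$ with $z_a=z_{a'}$. Now apply (2). q.e.d.

<u>Lemma 2</u>: Let $(S_1,i_1),\dots,(S_L,i_L)$ be flats of $F$ whose sets have $N$ points in their union. Suppose that more than $ND+L(D+1)$ of the numbers

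$$F_{i_l}(p),\qquad p\in S_l,\quad l=1,\dots,L,$$

are algebraically independent over the rationals.

<u>Assertion</u>: For some $\varepsilon>0$, no convex program in $D$ or fewer variables is $\varepsilon$-equivalent to $F$.

<u>Proof</u>: A program in fewer variables may be regarded as one in $D$ variables. Let $y$ be the vector of the independent numbers, indexed by certain pairs $(l,p)$. Treat the coordinates of $N$ points $z_p\in R^D$ and the coefficients of $L$ affine functions $\ell_l$ as indeterminates. For these pairs the expressions $\ell_l(z_p)$ are polynomials with integer coefficients, and they outnumber the indeterminates. So they satisfy identically an equation $\Pi=0$, where $\Pi$ is a non-zero rational polynomial.

Now $\Pi(y)\ne0$, so $\Pi$ has no zero near $y$. But by lemma 1 an $\varepsilon$-equivalent convex program produces a zero of $\Pi$ within a fixed multiple of $\varepsilon$ of $y$. q.e.d.

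<u>Notation</u>: Let $\Omega$ be the disc $|x|\le1/4$ in the plane. Along a chord of $\Omega$, primes denote derivatives with respect to length. Given a continuous function $\kappa$ on the chord, put

$$\mathcal D\varphi=\varphi''-\kappa\varphi'.$$

If $s'=\exp\int\kappa$, then $\mathcal D\varphi\ge0$ says exactly that $\varphi$ is a convex function of $s$. This is the inequality of Peixoto [1] which Slater used for his examples.

<u>Lemma 3</u>: Let $h$ be affine, let $q=h^2(1+|x|^2)$, and let $|\kappa|\le1/4$.

<u>Assertion</u>: On every chord, $\mathcal Dq\ge\frac12(h^2+h'^2)$ and $\mathcal D|x|^2\ge1$.

<u>Proof</u>: For $w=1+|x|^2$ we have $1\le w\le17/16$, $|w'|\le1/2$ and $w''=2$. This gives the second inequality. The first follows from

$$q''=2h'^2w+4hh'w'+2h^2\ge h^2+h'^2,\qquad |q'|\le2|hh'|w+h^2|w'|\le2(h^2+h'^2).$$

q.e.d.

<u>Notation</u>: Fix positive integers $m$ and $M$, and put $\alpha=1/(10M)$. Let $P$ be the grid of $M^2$ points $(a\alpha,b\alpha)$, with integers $1\le a,b\le M$. For $j=1,\dots,m$ let $\nu_j(x)=x_2-jx_1$, and let $\Lambda_j$ be the set of level lines of $\nu_j$ which meet $P$. There are at most $(j+1)M$ of them. The value of $\nu_j$ on $\lambda\in\Lambda_j$ is written $\gamma_\lambda$. It is an integer multiple of $\alpha$, and $|\gamma_\lambda|\le m/10$.

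<u>Lemma 4</u>: Let $t_j=\nu_j+\alpha x_1+\theta_j$, where the $\theta_j$ are smooth and are bounded by $\omega$ on $\Omega$, together with their first two derivatives along all chords.

<u>Assertion</u>: If $\omega$ is small enough, depending only on $m$ and $M$, there are smooth functions $\psi_j$ on $\Omega$ such that:

(a) For $\lambda\in\Lambda_j$ we have $\psi_j\ge2\gamma_\lambda t_j-\gamma_\lambda^2$ on $\Omega$, with equality on $P\cap\lambda$.

(b) On each chord there is a continuous $\kappa$ with $|\kappa|\le1/4$ for which all the $2m$ functions $F_j^\pm=\psi_j\pm m\,t_j$ satisfy $\mathcal DF_j^\pm\ge0$.

<u>Proof</u>: For $\lambda\in\Lambda_j$ put

$$q_\lambda=(\nu_j-\gamma_\lambda)^2(1+|x|^2),\qquad y_\lambda=2\gamma_\lambda t_j-\gamma_\lambda^2+\tfrac14q_\lambda .$$

Take $\omega\le\alpha/10$, so that $|t_j-\nu_j|\le\alpha/4$ on $P$. Let $p\in P\cap\lambda$, let $\lambda'$ be another line of $\Lambda_j$, and let $\delta=|\gamma_\lambda-\gamma_{\lambda'}|\ge\alpha$. At $p$,

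$$y_\lambda-y_{\lambda'}=(t_j-\gamma_{\lambda'})^2-(t_j-\gamma_\lambda)^2-\tfrac14q_{\lambda'}\ \ge\ \delta^2-\tfrac12\delta^2-\tfrac{17}{64}\delta^2>0. \tag{3}$$

Let $\max^*$ be the convolution of the maximum function with a smooth even probability density of small support. It is smooth, convex and non-decreasing, and it commutes with adding one number to all arguments. It is at least the maximum, and equals the maximum when one argument leads the others by a margin depending on the support. Put

$$\psi_j=\max{}^*\{y_\lambda:\lambda\in\Lambda_j\}.$$

For small enough support, (a) follows from (3).

Each $F_j^\pm$ is the $\max^*$ of functions of the form $Ct_j+\frac14q_\lambda+\text{const}$, with $|C|\le2m$. To prove (b) it is therefore enough to find $\kappa$ such that

$$2m\,|\mathcal Dt_j|\le\tfrac14\mathcal Dq_\lambda\qquad\text{for all }j\text{ and all }\lambda\in\Lambda_j. \tag{4}$$

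Let $e$ be the unit direction of the chord and let $\beta=\alpha/(6m+6)$. Call $j$ exceptional if $|\nu_j(e)|<\beta$. In that case $1\le|e_1|+|e_2|\le(m+1)|e_1|+\frac12$, so $\alpha|e_1|\ge3\beta$. Two things follow. No other index $i$ is exceptional, since $|\nu_i(e)|\ge|e_1|-\beta$. And $|t_j'|\ge2\beta-\omega\ge\beta$, provided $\omega\le\beta$.

If there is an exceptional $j$, take $\kappa=t_j''/t_j'$. Otherwise take $\kappa=0$. In both cases $|\kappa|\le\omega/\beta$, which is at most $1/4$ for small $\omega$. For the exceptional index $\mathcal Dt_j=0$, and (4) holds by lemma 3. For every other index, lemma 3 makes the right side of (4) at least $\beta^2/8$. The left side is at most $2m(\omega+(m+3)\omega/\beta)$, which is smaller for small $\omega$. q.e.d.

We can now prove theorem 1.

<u>Proof</u>: Let $m=\lceil k/2\rceil$ and $M>m^2(m+1)$. Using bump functions we may give the $\theta_j$ any sufficiently small values on $P$. Choose them so that the $mM^2$ numbers $t_j(p)$ are algebraically independent.

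Let $F$ consist of the $2m$ functions of lemma 4, one of them repeated if $k$ is even. Take as its domain the triangle

$$T=\{x\ge0:\ x_1+x_2<1/4\}\subset\Omega,$$

which has $P$ in its interior. For $\lambda\in\Lambda_j$, part (a) of lemma 4 gives

$$\Big(\frac12-\frac{\gamma_\lambda}m\Big)F_j^++\Big(\frac12+\frac{\gamma_\lambda}m\Big)F_j^-=\psi_j-2\gamma_\lambda t_j\ \ge\ -\gamma_\lambda^2, \tag{5}$$

with equality on $P\cap\lambda$. Both coefficients are positive, so $P\cap\lambda$ with the index of $F_j^+$ is a flat. On it,

$$F_j^+(p)=(m+2\gamma_\lambda)\,t_j(p)-\gamma_\lambda^2. \tag{6}$$

Since the $\gamma_\lambda$ are rational, the $mM^2$ numbers (6) are algebraically independent. Here $N=M^2$ and $L\le m(m+1)M$. For $D=m-1$,

$$ND+L(D+1)\le(m-1)M^2+m^2(m+1)M<mM^2 .$$

By lemma 2 there is an $\varepsilon>0$ such that no convex program in fewer than $m$ variables is $2\varepsilon$-equivalent to $F$.

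Add $\eta|x|^2$ to each component, with $\eta>0$ small. By lemmas 3 and 4, each component then has $\mathcal D\ge\eta$ on every chord. Since $|\kappa|\le1/4$, polynomials sufficiently close in $C^2(\Omega)$ still have $\mathcal D\ge0$. We obtain a polynomial program on $T$, within $\varepsilon$ of $F$, which has properties 1° and 2°.

Finally substitute $x/(4+4x_1+4x_2)$ for $x$. This map is a homeomorphism of the quadrant onto $T$ and carries segments onto segments, so it preserves both properties. q.e.d.

## 3. Quasi-Convex Reformulations

The programs of theorem 1 are themselves quasi-convex. One might hope that multipliers at least reflect convex *sets* in few dimensions, or convex functions after each $F_i$ has been replaced by an increasing function of itself. The next theorem rules this out, and brings the bound close to $k$.

<u>Theorem 2</u>. Let $n\ge2$, $k\ge1$ and $r=\lfloor(1-1/n)(k+1)\rfloor$.

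<u>Assertion</u>: There are a closed ball $X\subset R^n$, an $\varepsilon>0$, and a non-empty open set in $C^2(X,R^{k+1})$, each member $F$ of which has these properties:

1° For every weight $v$, the function $v\cdot F$ has exactly one stationary point in $X$. This point is interior and non-degenerate, and is the only minimizer.

2° $U(F)$ is closed and convex, so multipliers exist at every strictly feasible $b$.

3° No quasi-convex program in fewer than $r$ variables is $\varepsilon$-equivalent to $F$.

Being open, the set contains polynomial programs. For $n=1$ nothing of the kind can happen, since 1° then makes each $F_i$ quasi-convex.

In the construction each $v\cdot F$ will be convex in some coordinate system, but the system will depend on $v$. We begin with the obstruction, which is combinatorial.

<u>Definition</u>: Let $r_1,\dots,r_m$ be positive integers, and let $P$ and $\Lambda_j$ be as in section 2. A *word* is a sequence $(i_1,\dots,i_m)$ of integers with $0\le i_j\le r_j$. A *labelling* assigns a word $(\chi_1(p),\dots,\chi_m(p))$ to each $p\in P$. It is *realizable in $R^D$* if there are points $z_p\in R^D$, and affine functions $\ell_{\lambda0},\dots,\ell_{\lambda r_j}$ for each $j$ and each $\lambda\in\Lambda_j$, such that

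$$\sum_i\ell_{\lambda i}=0,\qquad\ell_{\lambda i}(z_p)<0\quad\text{for }p\in P\cap\lambda,\ i\ne\chi_j(p). \tag{7}$$

<u>Lemma 5</u>: Let $D<\sum r_j$.

<u>Assertion</u>: If $M$ is large enough, some labelling is not realizable in $R^D$.

<u>Proof</u>: Fix a system of affine functions satisfying the equations in (7). For a given $p\in P$, write $\ell_{ji}$ for the functions belonging to the line of $\Lambda_j$ through $p$. Let $A_p$ be the set of words for which the inequalities

$$\ell_{ji}(z)<0\qquad(j=1,\dots,m,\quad i\ne i_j)$$

have a solution $z$.

We claim that $A_p$ omits some word. The functions $\ell_{ji}$ with $i\ge1$ number more than $D$. Hence some combination $\sum c_{ji}\ell_{ji}$ is constant, where all $c_{j0}=0$ but not all $c_{ji}$ vanish. For any word, this combination equals $\sum(c_{ji}-c_{ji_j})\ell_{ji}$. If each $i_j$ is chosen to maximize $c_{ji}$, the combination is positive at any solution $z$ for that word. If each $i_j$ is chosen to minimize $c_{ji}$, it is negative. So these two words cannot both lie in $A_p$.

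Next we count the lists $(A_p)_{p\in P}$ which can arise. Below, $C$ denotes constants independent of $M$. By the Tarski–Seidenberg theorem, $A_p$ is determined by the signs of a fixed finite family of polynomials in the coefficients of the $\ell_{ji}$. The whole list is thus determined by the signs of at most $CM^2$ polynomials, of degree at most $C$, in at most $CM$ variables.

Now $N_1$ real polynomials of degree at most $\delta$ in $N_2$ variables, where $N_1\ge N_2\ge2$, have at most $(50\,\delta N_1/N_2)^{N_2}$ sign patterns, zeros included (Warren [1]; this form is in Matoušek [1], section 6.2). So there are at most $e^{CM\log M}$ lists.

Let $W$ be the number of words. A realizable labelling picks a word from each $A_p$ of some list. Hence at most $e^{CM\log M}(W-1)^{M^2}$ labellings are realizable. For large $M$ this is less than the total, $W^{M^2}$. q.e.d.

The next lemma is of a known type; compare Chandrasekaran, Duff, Rodriguez and Shu [1].

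<u>Lemma 6</u>: Let $F$ be continuous on a compact set in $R^n$, and let $v\cdot F$ have a unique minimizer $x(v)$ for each weight $v$.

<u>Assertion</u>: $U(F)$ is closed and convex.

<u>Proof</u>: By compactness and uniqueness, $x(v)$ is continuous. We show that $U(F)$ is the intersection of the half spaces $v\cdot c\ge\min v\cdot F$. It is plainly contained in them.

Let $c$ lie in them all, so that $\mu(v)=\min v\cdot(F-c)\le0$ for every weight. Let $v^*$ maximize $\mu$. Fix $i$, let $e_i$ be the $i$-th unit vector, and put $v_t=(1-t)v^*+te_i$ for $0<t<1$. Then

$$\mu(v^*)\ge\mu(v_t)\ge(1-t)\mu(v^*)+t\,\big(F_i(x(v_t))-c_i\big).$$

Hence $F_i(x(v_t))-c_i\le\mu(v^*)\le0$. Letting $t\to0$ gives $F(x(v^*))\le c$. q.e.d.

We turn to theorem 2.

<u>Proof</u>: Divide the $k+1$ indices into groups of size $n$, the last possibly smaller. If the last has one member, set it aside; its function will be a copy of one of the others. Let the remaining groups have sizes $r_1+1,\dots,r_m+1$. Then $1\le r_j\le n-1$, and

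$$\sum r_j=k+1-\lceil(k+1)/n\rceil=r.$$

By lemma 5, fix $M$ and a labelling $\chi$ which is not realizable in $R^{r-1}$.

*The functions.* Place the plane of $P$ in $R^n$. Let $\pi_j$ be the orthogonal projection of $R^n$ whose kernel is the direction of the lines of $\Lambda_j$. The points of $\pi_jP$ are collinear. So in the range of $\pi_j$ there is an $r_j$-dimensional simplex containing them in its relative interior. Call its vertices $a_{j0},\dots,a_{jr_j}$, and put

$$\varphi_{ji}(x)=|\pi_jx-a_{ji}|^2 .$$

For $\lambda\in\Lambda_j$ let $w_\lambda$ be the point $\pi_j\lambda$, and let $c_{\lambda i}$ be the value of $\varphi_{ji}$ on $\lambda$. If $\beta_i>0$ are the barycentric coordinates of $w_\lambda$, then

$$\sum_i\beta_i\,(\varphi_{ji}(x)-c_{\lambda i})=|\pi_jx-w_\lambda|^2\ge0. \tag{8}$$

On the other hand, any $r_j$ of the gradients $2(w_\lambda-a_{ji})$ are linearly independent. So for $p\in P\cap\lambda$ there is a vector $e_{jp}$ along which all $\varphi_{ji}$ with $i\ne\chi_j(p)$ have negative derivative at $p$.

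Choose a smooth vector field $Y_j$ of compact support with $Y_j(p)=e_{jp}$ for all $p\in P$. For small $\omega>0$, the map $\Theta_j(x)=x+\omega Y_j(x)$ is a diffeomorphism of $R^n$. For $0<\eta\le1$ define

$$F_{ji}(x)=\varphi_{ji}(\Theta_jx)+\eta\,|\Theta_jx|^2 .$$

*Properties 1° and 2°.* Given a weight $v$, let $\sigma_j=\sum_iv_{ji}$, and let $l$ be an index for which $\sigma_l$ is greatest. We use $\Theta_l$ as the coordinate system.

The Hessian of $F_{li}\circ\Theta_l^{-1}$ is exactly $2\pi_l+2\eta I$. For $j\ne l$, the map $\Theta_j\Theta_l^{-1}$ is within $O(\omega)$ of the identity in $C^2$, and equals the identity outside a fixed compact set. So the Hessian of $F_{ji}\circ\Theta_l^{-1}$ is at least $2\pi_j+2\eta I-C\omega I$, with $C$ independent of $\eta$. Since $\sigma_l\ge\frac1m\sum_{j\ne l}\sigma_j$, the Hessian of $(v\cdot F)\circ\Theta_l^{-1}$ is at least

$$2\eta I+\sum_{j\ne l}\sigma_j\Big(2\pi_j+\frac2m\pi_l-C\omega I\Big).$$

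The kernels of $\pi_j$ and $\pi_l$ are different lines. So for small $\omega$ every bracket is positive definite, whatever $v$ and $\eta$ may be. Thus $v\cdot F$ has exactly one stationary point in $R^n$, a non-degenerate global minimum.

Fix $\omega$ this small, and also so small that $\varphi_{ji}(\Theta_jp)<c_{\lambda i}$ for $p\in P\cap\lambda$ and $i\ne\chi_j(p)$. Then fix $\eta>0$ and $\varepsilon>0$ so that

$$F_{ji}(p)\le c_{\lambda i}-5\varepsilon\qquad(\lambda\in\Lambda_j,\ p\in P\cap\lambda,\ i\ne\chi_j(p)). \tag{9}$$

Every $F_{ji}$ is at least $\eta|x|^2$ outside a compact set, so the minimizers of all the $v\cdot F$ form a bounded set. Let $X$ be a closed ball containing them and $P$ in its interior.

Now 1° holds for $F$ on $X$. For a single function the property in 1° is open in $C^2(X)$, and the weights form a compact set. So 1° holds throughout a $C^2$ neighborhood of $F$. Shrink the neighborhood until its members are uniformly within $\varepsilon$ of $F$. Lemma 6 gives 2° for all of them.

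*Property 3°.* Suppose a quasi-convex program $G$ in $D=r-1$ variables is $\varepsilon$-equivalent to a member of the neighborhood. Then it is $2\varepsilon$-equivalent to $F$. Choose $z_p$ with $G(z_p)\le F(p)+2\varepsilon$. For $\lambda\in\Lambda_j$, let $H_{\lambda i}$ be the convex hull of the $z_p$ with $p\in P\cap\lambda$ and $\chi_j(p)\ne i$. By (9) and quasi-convexity, $G_{ji}\le c_{\lambda i}-3\varepsilon$ on $H_{\lambda i}$.

A point common to $H_{\lambda0},\dots,H_{\lambda r_j}$ would give an $x$ with $F_{ji}(x)\le c_{\lambda i}-\varepsilon$ for all $i$. This contradicts (8) at the point $\Theta_jx$. So these polytopes have empty intersection.

It follows that there are affine functions $\ell_{\lambda i}$, negative on $H_{\lambda i}$, with sum zero. If some polytope is empty, constants will do. Otherwise separate the product of the polytopes strictly from the diagonal of $(R^D)^{r_j+1}$. This gives linear forms with sum zero whose maxima over the respective polytopes have a negative sum. Adding suitable constants with sum zero makes every maximum negative.

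We have thus satisfied (7), contrary to the choice of $\chi$. q.e.d.

## 4. Applications

The functions of theorem 1 were built for the purpose. Our first application shows that the obstruction also occurs in a familiar problem:

$$\text{minimize }\operatorname{dist}(x,a_0)\quad\text{subject to}\quad\operatorname{dist}(x,a_i)\le c_i,\quad i=1,\dots,k. \tag{10}$$

In the Euclidean plane this is a convex program in two variables. In the hyperbolic plane, distance from a point is convex along geodesics. In Klein's model the geodesics are the chords of the unit disc, so there (10) satisfies (S).

<u>Theorem 3</u>. Let $k$ be sufficiently large.

<u>Assertion</u>: Every disc in the hyperbolic plane contains points $a_0,\dots,a_k$ such that, for some $\varepsilon>0$, no convex program in fewer than $k^{2/3}/20$ variables is $\varepsilon$-equivalent to (10).

We use a theorem of Ostrowski [1]. Let $K$ be a field of meromorphic functions on a complex disc, containing the constants and closed under differentiation. Suppose finitely many holomorphic functions have their derivatives in $K$ and are algebraically dependent over $K$. Then some non-trivial linear combination of them, with constant coefficients, lies in $K$.

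<u>Proof</u>: Let $H$ be the greatest integer with $2H^3\le k+1$, and let $M=H^3$. In the Euclidean plane take the $2M$ points $(a,0)$ and $(b,1)$, with integers $1\le a,b\le M$. Consider the $L=M^2$ lines joining a point of the lower row to a point of the upper row.

Let $Y$ be the set of rationals in $(0,1)$ with denominator at most $H$. Since $|Y|\sim3H^2/\pi^2$, we have $|Y|\ge H^2/4$ for large $H$. On each line mark the points whose heights lie in $Y$. At a height with denominator $w$, the abscissas of the marked points are multiples of $1/w$ in $[1,M]$. So there are $N\le HM|Y|$ marked points. There are $M^2|Y|$ pairs $(\lambda,p)$ consisting of a line and a marked point on it. For $D=\lfloor H^2/10\rfloor$ and large $H$,

$$ND+L(D+1)\le\tfrac1{10}M^2|Y|+\tfrac12M^2|Y|<M^2|Y|. \tag{11}$$

Move the origin to a point in general position. Let $\delta_\lambda$ be its distance from the line $\lambda$. For $x\in\lambda$, let $\sigma_\lambda(x)$ be the signed distance of $x$ from the foot of the perpendicular, increasing upward. By avoiding finitely many lines for the origin we ensure that:

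* the $\delta_\lambda$ are distinct and positive;
* the marked points and the points of the two rows have distinct norms;
* $\sigma_\lambda(p)\ne0$ for every pair $(\lambda,p)$.

Now multiply the figure by a small $s>0$ and regard it as lying in Klein's model, centered at the center of the given disc. Take for the $a_i$ the points of the two rows, together with any further points needed to make $k+1$.

Let $\lambda$ join $A$ in the lower row to $B$ in the upper. The sum of the distances from $sA$ and $sB$ is least on the segment between them. So the scaled marked points of $\lambda$, with the index of $sA$, form a flat. The values on this flat are

$$y_{\lambda p}(s)=\operatorname{artanh}\frac{s\,\sigma_\lambda(p)}{R_\lambda(s)}-\operatorname{artanh}\frac{s\,\sigma_\lambda(A)}{R_\lambda(s)},\qquad R_\lambda(s)=\sqrt{1-s^2\delta_\lambda^2}.$$

These functions are holomorphic near $s=0$, and

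$$y_{\lambda p}'(s)=\frac1{R_\lambda(s)}\left(\frac{\sigma_\lambda(p)}{1-s^2|p|^2}-\frac{\sigma_\lambda(A)}{1-s^2|A|^2}\right). \tag{12}$$

We claim that they are algebraically independent over the field $K$ generated by the constants, $s$ and the $R_\lambda$. If not, Ostrowski's theorem gives constants $c_{\lambda p}$, not all zero, such that $\sum c_{\lambda p}y'_{\lambda p}$ is the derivative of an element of $K$.

Fix $\lambda$, and continue this identity around $s=1/\delta_\lambda$. This changes the sign of $R_\lambda$ and of no other root. Subtracting the two identities, we find that $\sum_pc_{\lambda p}y'_{\lambda p}$ is by itself the derivative of an algebraic function. The expansion of such a derivative at a point $s_0$ has no term in $(s-s_0)^{-1}$. But at $s_0=1/|p|$ we have $R_\lambda^2=\sigma_\lambda(p)^2/|p|^2\ne0$. So by (12) the sum has a simple pole there unless $c_{\lambda p}=0$. Hence all the constants vanish, which proves the claim.

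A non-zero rational polynomial in the $y_{\lambda p}$ is therefore a non-zero analytic function of $s$, and there are countably many such polynomials. So for all but countably many small $s$, the $M^2|Y|$ numbers $y_{\lambda p}(s)$ are algebraically independent. By (11), lemma 2 applies, and $D\ge k^{2/3}/20$ for large $k$. q.e.d.

Our second application connects Slater's two generalizations. The trivial convex form in $k$ variables need not be differentiable. If differentiability on an orthant is required, as it is by Kuhn and Tucker, then no bound in terms of $k$ holds, even for smooth programs in the plane. Here we ask for exact agreement of the attainable sets.

<u>Theorem 4</u>. Let $D$ be any positive integer.

<u>Assertion</u>: There is a smooth program $F$ on the quadrant, with five constraints and satisfying (S), such that $U(F)\ne U(G)$ for every differentiable convex program $G$ on the positive orthant of $R^D$. The same holds when the domain of $G$ is any polyhedron defined by at most $D$ inequalities, in any number of variables.

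<u>Proof</u>: Use lemma 4 with $m=3$ and $M>18\cdot2^D$. As in theorem 1, it is enough to work on the triangle $T$. There are at most $9M$ lines.

With $(e_1,e_2,e_3)=(1,-2,1)$ we have $\sum e_j\,(\alpha-j,1)=0$. Choose $3M^2$ algebraically independent numbers $\mu_{jp}$, each close to $e_j$. Then choose small $\theta_j$, vanishing on $P$, such that

$$\nabla t_j(p)=\frac{e_j}{\mu_{jp}}\,(\alpha-j,1).$$

Write $\lambda_j(p)$ for the line of $\Lambda_j$ through $p$. Part (a) of lemma 4 gives $\nabla\psi_j(p)=2\gamma_{\lambda_j(p)}\nabla t_j(p)$. Hence

$$\nabla F_j^\pm(p)=(2\gamma_{\lambda_j(p)}\pm3)\,\nabla t_j(p),\qquad\sum_j\mu_{jp}\nabla t_j(p)=0. \tag{13}$$

Suppose $U(G)=U(F)$, and choose $z_p$ with $G(z_p)\le F(p)$. Whenever $p$ minimizes $v\cdot F$, the point $z_p$ minimizes $v\cdot G$, and the two minima are equal. Applying this to (5) gives $G(z_p)=F(p)$.

The polyhedron has at most $2^D$ non-empty faces. So for more than $18M$ of the points $p$, the $z_p$ lie in the relative interior of a single face. Among these $p$, repeatedly discard the points on any line which carries only one or two of them. At most $18M$ points are lost. There remains a non-empty set $P'$ which meets each line either not at all or in at least three points. Gradients of $G$ will be taken within the face.

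Let $p,p'$ be distinct points of $P'$ on a line $\lambda\in\Lambda_j$. The combination of $G_j^+$ and $G_j^-$ with the coefficients of (5) is least at both $z_p$ and $z_{p'}$. So $G_j^+$ is affine on the segment between these points. Its tangent plane at $z_p$ therefore touches it also at $z_{p'}$, and the two gradients agree. This common gradient is not zero, because by (6) the values at $p$ and $p'$ differ. Also, the gradient of the combination vanishes at $z_p$. Hence there is a vector $u_\lambda\ne0$ such that

$$\nabla G_j^\pm(z_p)=(2\gamma_\lambda\pm3)\,u_\lambda\qquad\text{for all }p\in P'\cap\lambda .$$

Now fix $p\in P'$. Since $2\gamma_\lambda+3>0>2\gamma_\lambda-3$, we can choose $v_j^\pm\ge0$ with

$$v_j^+(2\gamma_{\lambda_j(p)}+3)+v_j^-(2\gamma_{\lambda_j(p)}-3)=\mu_{jp}.$$

By (13), $p$ is a stationary point of $v\cdot F$, and by part (b) of lemma 4 it is a minimizer. So $z_p$ minimizes $v\cdot G$, which gives

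$$\sum_j\mu_{jp}\,u_{\lambda_j(p)}=0\qquad(p\in P'). \tag{14}$$

The matrix of this system has a column for each line meeting $P'$. It has three non-zero entries in each row and at least three in each column. By Hall's marriage theorem, the columns can be matched to distinct rows through non-zero entries. The corresponding minor is a non-zero integer polynomial in the $\mu_{jp}$, so it does not vanish. Thus (14) forces every $u_\lambda$ to be zero, a contradiction. q.e.d.
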